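# Sparse Generalized Eigenvalue Problem across the Spectrum: Optimal Statistical Rates and Computational Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the sparse generalized eigenvalue problem (GEP) concerns leading eigenvectors, which can be estimated with squared error of order $s\log d/n$. We treat an $s$-sparse generalized eigenvector at an arbitrary position $k$ in the spectrum, with no sparsity or rank assumption on the matrix pair or its other eigenvectors. Let $r=\min(k-1,d-k)$. For a well-conditioned pair whose eigengap $\Delta$ is comparable to the width of its spectrum, we prove that the minimax rate is
$$\frac{s\log(1+d/s)}{n\Delta^2}+\frac{d\,s\log(1+r/s)}{n^2\Delta^4},$$
truncated at one. A single estimator attains it without knowing $k$. We also locate the computational threshold. For $s\le d^{1/6}$ and every $r\ge1$, a polynomial-time algorithm attains the minimax rate once $n\Delta^2$ exceeds $\sqrt{d\min(r,s^2)}$ by a logarithmic factor. Under the planted clique conjecture and polynomial scaling of the parameters, this threshold cannot be improved by a polynomial factor. A gap between statistics and computation thus opens once the target lies more than about $s$ positions from both ends of the spectrum.

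## 1 Introduction

Let $A\in\mathbb R^{d\times d}$ be symmetric and let $B$ be positive definite. The pair $(A,B)$ has generalized eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and eigenvectors $v_j$ satisfying
$$Av_j=\lambda_jBv_j,\qquad v_i^TBv_j=1\{i=j\}.$$
Principal component analysis (PCA), canonical correlation analysis (CCA), Fisher's discriminant analysis (FDA) and sliced inverse regression (SIR) all estimate such vectors from a noisy pair $(\hat A,\hat B)$ based on $n$ observations.

Tan, Wang, Liu and Zhang (2018) proposed a unified method for the case in which $v_1$ is $s$-sparse. It consists of a convex relaxation followed by truncated ascent on the Rayleigh quotient. Their aim was to reach the rate $\sqrt{s\log d/n}$ without structural assumptions on $(A,B)$. They asked for extensions to several eigenvectors and to approximately sparse vectors.

We study what can be achieved without structural assumptions at every position in the spectrum. Only the target $v_k$ is assumed sparse. This creates three difficulties. First, $v_k$ is a saddle point of the Rayleigh quotient unless $k\in\{1,d\}$. Second, deflation is unavailable, since dense eigenvectors cannot be estimated when $n\ll d$. Third, a wrong sparse vector $w$ can have a residual $(A-\lambda_kB)w$ spread so thinly that no small set of coordinates reveals it.

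Write $N=n\Delta^2$, $r=\min(k-1,d-k)$ and $\psi(q)=s\log(1+q/s)$. We show that the minimax squared error is of order $\min(1,\varepsilon_*^2)$, where
$$\varepsilon_*^2=\frac{\psi(d)}{N}+\frac{d\,\psi(r)}{N^2}.\tag{1}$$
We then give a polynomial-time algorithm with the same error, and a matching computational lower bound. The table shows the order of $N$ needed for consistency when $s$ is a power of $d$ below $d^{1/6}$. Subpolynomial factors are omitted, and computational hardness assumes the planted clique conjecture.

| Position | Any estimator | Polynomial time |
|---|---|---|
| $r=0$ (known) | $s$ | $s^2$ |
| $1\le r\le s$ | $\sqrt{dr}$ | $\sqrt{dr}$ |
| $s\le r\le s^2$ | $\sqrt{ds}$ | $\sqrt{dr}$ |
| $r\ge s^2$ | $\sqrt{ds}$ | $s\sqrt d$ |

The upper bounds rest on a geometric fact. The sparse vectors that look like eigenvectors on every small set of coordinates lie near a Lipschitz graph over a space of dimension $r+2$. Their local metric entropy is $O(\psi(r))$, whatever the value of $d$. The underlying space cannot be estimated, but a semidefinite program finds a substitute that serves equally well.

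Minimax rates for leading eigenvectors and subspaces are due to Cai, Ma and Wu (2013) and Vu and Lei (2013) for PCA, and to Gao et al. (2015, 2017) for CCA. Where these papers allow dense eigenvectors, they lie below the target. The same holds for the subspace algorithm of Gao and Ma (2023). Birnbaum et al. (2013) give lower bounds for individual components among a fixed number of sparse spikes. Kumar et al. (2026) show that approximate deflation can destroy sparsity. The computational entry in the first row of the table goes back to Berthet and Rigollet (2013). None of these works gives the dependence on $r$.

We borrow several ideas. Squaring the shifted matrix is the folded spectrum method (Wang and Zunger, 1994), and minimizing a residual over a subspace is refined Ritz extraction (Jia, 1997). The scale $\sqrt d/n$ is familiar from quadratic functionals (Verzelen and Gassiat, 2018) and many weak instruments (Chao and Swanson, 2005). Our search over nets follows the local entropy method of Le Cam and Birgé, in an iterative form close to Neykov (2023).

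**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$, and the sum of its absolute entries is $\|\cdot\|_{1,1}$. Let $x_S$ be $x$ with its entries outside $S$ set to zero, and let $\|x\|_{(m)}=\max_{|S|\le m}\|x_S\|$. The map $\mathrm{Trunc}$ keeps the $s$ entries of largest magnitude and rescales to unit length. The target is $v=v_k/\|v_k\|$, and the loss is $\ell(w,v)=\min_\pm\|w\pm v\|^2$. Constants $c,C$ depend only on the constant $\kappa$ below. We ignore rounding of subsample sizes, use real arithmetic, and count convex programs of polynomial size as polynomial time.

## 2 Sparse Generalized Eigenvectors and Their Applications

Fix a sufficiently large constant $\kappa$.

**Assumption 1.** For given $\lambda_\circ\in[-\kappa,\kappa]$ and $\Delta\in(0,1]$,
$$\kappa^{-1}I\preceq B\preceq\kappa I,\qquad|\lambda_k-\lambda_\circ|\le\Delta,\qquad2\Delta\le|\lambda_j-\lambda_\circ|\le\kappa\Delta\quad(j\ne k).$$

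For fixed $\Delta$, this asks only for a bounded spectrum and an eigengap. The shift $\lambda_\circ$ names the target. The index $k$ cannot play that role when $n\ll d$, because a dense spike of bounded size changes $k$ and is undetectable (Onatski, Moreira and Hallin, 2013).

**Assumption 2.** The observations are i.i.d. Let $E$ be $\hat A-A$ or $\hat B-B$, computed from any $m$ of them. Then $E$ is symmetric, and for all unit vectors $x,y$ and $0<t\le m$,
$$\mathbb P\big(|x^TEy|>\kappa\sqrt{t/m}\big)\le\kappa e^{-t},\qquad\mathbb P\big(\|Ex\|>\kappa\sqrt{(d+t)/m}\big)\le\kappa e^{-t}.$$

In the examples below, the observations are centered and have bounded sub-Gaussian norm.

**Example 1 (PCA).** Here $(A,B)=(\Sigma,I)$, and $\hat\Sigma=\mathbf X^T\mathbf X/m$. The first bound is Bernstein's inequality. For $d\le m$, the second follows from it by a net argument. For $d>m$, we have $\|\hat\Sigma x\|\le\|\mathbf X\|\|\mathbf Xx\|/m\le C\sqrt{d/m}$ with probability at least $1-Ce^{-m}$, which suffices.

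**Example 2 (CCA).** Let $\Sigma$ be the joint covariance of the two views and $D=\mathrm{diag}(I,-I)$. Then $A=(\Sigma-D\Sigma D)/2$ and $B=(\Sigma+D\Sigma D)/2$, so Example 1 applies.

**Example 3 (FDA and SIR).** Suppose there is a bounded number of classes or fixed slices, with probabilities $\pi_l\ge c$. Put $g_l=\mathbb E[X1\{Y=l\}]$. Then $A=\sum_lg_lg_l^T/\pi_l$, with $B=\Sigma$ for SIR and $B=\Sigma-A$ for FDA. Use plug-in estimates, with $\hat\pi_l$ truncated below at $c$. Assumption 2 follows from sub-Gaussian concentration of $\hat g_l$ and $\hat\pi_l$.

## 3 Methodology and Algorithm

Replace $A$ by $(A-\lambda_\circ B)/\Delta$, and likewise $\hat A$. The eigenvectors do not change. The target eigenvalue, now called $\lambda$, lies in $[-1,1]$, and all others have modulus in $[2,\kappa]$. A subsample of size $m$ has *effective size* $N'=m\Delta^2$. Assumption 2 holds for the new pair with $N'$ in place of $m$ and a larger constant. Define
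$$H_\mu=\mu B-A,\qquad H=H_\lambda,\qquad\sigma(N')=\frac1{\sqrt{N'}}+\frac{\sqrt d}{N'},\qquad\beta=\kappa(\kappa+2).$$
We write $\hat H^{(i)}_\mu$ for the estimate of $H_\mu$ from subsample $i$.

### 3.1 Screening and Selection

Consider pairs $\theta=(w,\mu)$ with $\|w\|=1$ and $|\mu|\le1$. Put $\theta^*=(v,\lambda)$ and $\varrho(\theta,\theta')=\ell(w,w')^{1/2}+|\mu-\mu'|$.

The first algorithm keeps the sparse pairs whose residual is small on every $2s$ coordinates. It then compares them using a cross-fitted estimate of the full squared residual.

> **Algorithm 1.** Input: sparsity $s$, tolerance $\eta$, and a small constant $a$. Split the data into three equal parts, numbered $0,1,2$.
>
> 1. Let $\mathcal C=\{(w,\mu):\|w\|_0\le s,\ \|\hat H^{(0)}_\mu w\|_{(2s)}\le\eta\}$, and pick any $\theta_0\in\mathcal C$. If $\mathcal C$ is empty, return any pair.
> 2. Put $\hat F(w,\mu)=\langle\hat H_\mu^{(1)}w,\hat H_\mu^{(2)}w\rangle$ and $\epsilon_j=2^{2-j}$. Using part $0$ only, choose a maximal $a\epsilon_j$-separated subset $\mathcal N_j$ of $\mathcal C$ for each $j$.
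> 3. For $j=0,1,\dots$, while $a\epsilon_j\ge8\kappa\eta$, let $\theta_{j+1}$ minimize $\hat F$ over $\{\theta\in\mathcal N_j:\varrho(\theta,\theta_j)\le2\epsilon_j\}$.
>
> Output: the last iterate.

### 3.2 A Polynomial-Time Method

The second method has two stages, each using half of the data. We say that *Case I* holds if $1\le r<s^2$, and *Case II* if $r\ge s^2$. Let $\gamma$ be a small constant, $C_*$ a large constant, and $\mathcal G$ a grid of mesh $\gamma$ in $[-1,1]$.

The first stage finds a correction of rank $O(r)$ that makes a surrogate of $H_\mu$ positive definite. It then selects a set $S$ of coordinates by simultaneous greedy pursuit (Tropp, Gilbert and Strauss, 2006).

> **Algorithm 2 (initialization).** Split the first half of the data into three equal parts, numbered $0,1,2$.
>
> 1. If $N<C_*rs^2\log d$, set $S=\{1,\dots,d\}$ and $L=G=0$, and go to Step 4.
> 2. With $\tau=C\sqrt{\log d/N}$, find symmetric $\tilde A,\tilde B,Q$ satisfying
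> $$\|\tilde A-\hat A^{(0)}\|_{\max}\le\tau,\quad\|\tilde B-\hat B^{(0)}\|_{\max}\le\tau,\quad\|\tilde A\|\le\kappa^2,\quad0\preceq\tilde B\preceq\kappa I,$$
> $$0\preceq Q\preceq\beta I,\quad\mathrm{tr}\,Q\le\beta(r+1),\quad Q-\tilde A-\tilde B\succeq\kappa^{-1}I.$$
> If this is infeasible, change the sign of $A$ throughout and try again. Let the columns of $V$ be orthonormal eigenvectors of $Q$ for the eigenvalues above $1/(2\kappa)$.
> 3. For each $\mu\in\mathcal G$, put $G=\mu\tilde B-\tilde A+\beta VV^T$. Given $S$, let $K$ be the inverse of the principal submatrix $G_{SS}$, padded with zeros, and let $L=I-GK$. Start from $S=\emptyset$. While some row of $LV$ has norm above $\gamma/\sqrt s$, add its index to $S$. Finally, let $U$ be an orthonormal basis of the range of $KV$.
> 4. Let $\hat M_\mu$ be the symmetric part of $\hat H^{(1)}_\mu\hat H^{(2)}_\mu$. Minimize $\mathrm{tr}(\hat M_\mu X)$ over $\mu\in\mathcal G$ and $X\succeq0$ with $\mathrm{tr}X=1$. In Case I, require $\mathrm{range}(X)\subseteq\mathrm{range}(U)$. In Case II, require $\|X\|_{1,1}\le s$.
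>
> Output: the minimizing value $\tilde\mu$, the objects $S,G,K,L,U$ attached to it, and $w_0=\mathrm{Trunc}(x_1)$, where $x_1$ is a leading eigenvector of the minimizing $X$.

The second stage halves the error in each round. It uses the noisy product of two estimates only along $U$ or on $S$. All other directions are corrected with a single estimate of $H_\mu$, which is much more accurate.

> **Algorithm 3 (refinement).** Put $\epsilon_j=2^{-j}C_1\gamma$, and let $J$ be the largest integer with $\epsilon_J\ge C_2\varepsilon_*$. For $j=0,\dots,J$, take four fresh subsamples, numbered $0,\dots,3$, each of size $\alpha_jn$, where
> $$\alpha_j=\{2^{-(J-j)/2}+(J+1)^{-1}\}/40.$$
> Write $w=w_j$, $\hat M=\hat M_{\tilde\mu}+ww^T$ and $\mathcal K=\{g:\|g\|\le\epsilon_j,\ \|g\|_1\le\sqrt{2s}\,\epsilon_j\}$.
>
> 1. Let $\mu=w^T\hat A^{(0)}w/w^T\hat B^{(0)}w$, clipped to $[-1,1]$. Put $y=-\hat H^{(1)}_\mu w$ and $R=\hat H^{(2)}_\mu\hat H^{(3)}_\mu$.
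> 2. In Case I, let $g$ minimize $\|L(Gg-y)\|_{(2s)}$ over $\mathcal K$. With $T=U(U^T\hat MU)^{-1}U^T$, set
> $$w'=w+L^Tg+Ky,\qquad w''=w'+T\{w-(R+ww^T)w'\}.$$
> In Case II, let $g$ minimize $\|L(Gg-y)\|_{(2s)}+\|(\hat Mg+Rw)_S\|_{(2s)}$ over $\mathcal K$, and set $w''=w+g$.
> 3. Set $w_{j+1}=\mathrm{Trunc}(w'')$.
>
> Output: the last iterate, which is $w_0$ if $J<0$.

## 4 Theoretical Results

The first theorem has no sample size condition, and it allows approximate sparsity.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and $\|v-\bar v\|\le\omega$ for some $s$-sparse unit vector $\bar v$. For $u\ge1$, run Algorithm 1 with $\eta=C_0\{\omega+\sqrt{(\psi(d)+u)/N}\}$. For suitable constants $a$ and $C_0$, its output $(\hat v,\hat\mu)$ satisfies*
$$\ell(\hat v,v)\le C(\omega^2+u\,\varepsilon_*^2)$$
*with probability at least $1-Ce^{-u}$.*

Algorithm 1 does not use $k$. It adapts to the position of the target even when that position cannot be estimated.

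### 4.1 Theoretical Results for the Polynomial-Time Method

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $v$ is $s$-sparse, and $r\ge1$. There are constants $\gamma,C_*,C_1,C_2$ such that, if*
$$N\ge C_*\cdot\begin{cases}\sqrt{dr}+rs^2\log d,&r<s^2,\\ s\sqrt{d\log d}+s^2\log d,&r\ge s^2,\end{cases}\tag{2}$$
*then Algorithms 2 and 3 return $\hat v$ with $\ell(\hat v,v)\le C\varepsilon_*^2$ with probability at least $0.9$. The running time is polynomial in $n$ and $d$, uniformly in $s$ and $k$.*

If $s\le d^{1/6}$, then (2) follows from $N\ge C\sqrt{d\min(r,s^2)}\log d$. The theorem remains true when $r$ is replaced throughout by any upper bound for it.

### 4.2 Applications to Sparse PCA and Sparse CCA

We now show that both theorems are sharp. Let $\mathcal P$ be the class of laws $\mathcal N(0,\Sigma)$ for which $(\Sigma,I)$ satisfies Assumption 1 with $\lambda_\circ=1$ and $v_k$ is $s$-sparse. Assume that $2\le s\le d$, that $\Delta\le1/128$, and that $d$ exceeds an absolute constant.

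**Theorem 3.** *For every $k$ and every estimator $\hat v$, there is a law in $\mathcal P$ under which $\ell(\hat v,v)\ge c\min(1,\varepsilon_*^2)$ with probability at least $1/5$.*

The *planted clique conjecture* concerns testing the random graph $G(m,1/2)$ against the same graph with a clique on $\lceil m^{1/2-\delta}\rceil$ random vertices. It states that for each $\delta\in(0,1/2)$ and each randomized polynomial-time test, the sum of the two error probabilities has limit inferior at least $1/2$.

**Theorem 4.** *Assume the planted clique conjecture. Consider parameters along which $m=\min(r,s^2)\to\infty$, $m^3=o(d)$, and $n,d\le m^{O(1)}$. Suppose that*
$$N\le\sqrt d\,m^{1/2-\delta}\quad\text{for some fixed }\delta\in(0,1/2).$$
*Then no randomized polynomial-time estimator achieves $\ell(\hat v,v)\le1/20$ with probability $0.9$ uniformly over $\mathcal P$.*

**Corollary 1.** *Theorems 3 and 4 also hold, with other constants, for Gaussian CCA with two views of dimension $d/2$. Here $s\ge4$ is even, $k\le d/4$, $\Delta$ is below an absolute constant, and $\lambda_\circ\asymp\Delta$ is suitably chosen.*

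Thus (1) is the minimax rate in both models. The rate for the leading eigenvector remains available at position $k$ exactly when $N\gtrsim d\,\psi(r)/\psi(d)$, provided that rate is itself below a constant.

## 5 Discussion

Sparsity reduces the required sample size to $\log d$ only at the two ends of the spectrum. At every other position, the dimension enters through $\sqrt d$. The statistical cost grows with the distance from the nearer end until $r\approx s$, and only logarithmically after that. The computational cost keeps growing until $r\approx s^2$.

Three limitations remain. Our constants depend on $\kappa$, so we do not determine the rate when the eigengap is much smaller than the width of the spectrum. The computational bounds need not match when $s>d^{1/6}$. Finally, the algorithms take $s$ and the constants of the assumptions as inputs, and we have not studied their numerical performance.

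## Appendix A. Proof of Theorem 1

We first state four lemmas, which are proved in Appendix D. Appendices A, B and D use the normalization of Section 3.

**Lemma 1.** *For all $|\mu|\le1$ the following hold.*

*(a) $H_\mu^2\succeq c\{I-vv^T+(\mu-\lambda)^2I\}$. For $\theta=(w,\mu)$, we have $c\,\varrho(\theta,\theta^*)\le\|H_\mu w\|\le2\kappa^2\varrho(\theta,\theta^*)$.*

*(b) After changing the sign of $A$ if necessary, $H_\mu+\beta P\succeq\kappa^{-1}I$, where $P$ is an orthogonal projector of rank $r+1$ that does not depend on $\mu$.*

**Lemma 2.** *Take two independent subsamples of effective size $N'$, and let $0<t\le N'$. For fixed unit vectors $x,y$ and a fixed pair $\theta=(w,\mu)$, with probability at least $1-Ce^{-t}$,*
$$|x^T(\hat H^{(1)}_\mu\hat H^{(2)}_\mu-H_\mu^2)y|\le C\sigma(N')\sqrt t,\tag{3}$$
$$\big|\hat F(\theta)-\hat F(\theta^*)-\|H_\mu w\|^2\big|\le C\varrho(\theta,\theta^*)\,\sigma(N')\sqrt t.\tag{4}$$

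**Lemma 3.** *Let $\zeta\in\mathbb R^d$ satisfy $\mathbb P(|x^T\zeta|>b\sqrt z)\le Ce^{-z}$ for all unit $x$ and $0<z\le N'$. Let $T$ be a fixed $d\times d$ matrix with $\|T\|\le1$ and rank at most $q$, where $q\ge1$. If $1\le t\le cN'/\psi(d)$, then $\|T\zeta\|_{(2s)}\le Cb\sqrt{t\psi(q)}$ with probability at least $1-Ce^{-t}$.*

The last lemma is the geometric fact described in the Introduction.

**Lemma 4.** *Let $\mathcal C^*$ be the set of pairs with $\|w\|_0\le s$ and $\|H_\mu w\|_{(2s)}\le2\eta$, where $\eta\ge\omega$.*

*(a) If $r\ge1$ and $\delta\ge8\kappa\eta$, a $\delta$-separated subset of $\mathcal C^*$ of diameter at most $D$ has log-cardinality at most $C(D/\delta)^2\psi(r)$.*

*(b) If $r=0$, every $\theta\in\mathcal C^*$ satisfies $\varrho(\theta,\theta^*)\le C\eta$.*

We turn to the theorem. We may assume $N\ge C(\psi(d)+u)$, since otherwise the claim follows from $\ell\le2$.

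Apply Assumption 2 on $1/4$-nets of the unit spheres supported on $2s$ coordinates. These nets have total log-cardinality at most $C\psi(d)$. For large $C_0$, with probability at least $1-Ce^{-u}$,
$$\|(\hat H^{(0)}_\mu-H_\mu)w\|_{(2s)}\le\eta/2\quad\text{for all pairs with }\|w\|_0\le s.$$
Condition on part $0$ and suppose this event holds. Then $\mathcal C\subseteq\mathcal C^*$, and $(\bar v,\lambda)\in\mathcal C$ by Lemma 1(a). Every iterate lies in $\mathcal C$, so the sets searched in Step 3 are nonempty. Lemma 4(b) settles the case $r=0$.

Now let $r\ge1$. Put $\sigma=\sigma(N/3)$ and $\bar\epsilon=C_3\sigma\sqrt{\psi(r)+u}$. Let $\mathcal B_j$ be the set of points of $\mathcal N_j$ within $3\epsilon_j$ of $\theta^*$. It does not depend on parts $1$ and $2$. Lemma 4(a) gives $\log|\mathcal B_j|\le Ca^{-2}\psi(r)$ in every executed round.

For the rounds with $\epsilon_j\ge\bar\epsilon$, set
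$$t_j=Ca^{-2}\psi(r)+u+\log(\epsilon_j/\bar\epsilon).$$
Then $\sigma\sqrt{t_j}\le C\epsilon_j/(aC_3)$. For large $C_3$ this also gives $t_j\le N/3$. Inequality (4) holds with $t=t_j$ on all of $\mathcal B_j$, in all these rounds, except with probability
$$Ce^{-u}\sum_{j:\,\epsilon_j\ge\bar\epsilon}\bar\epsilon/\epsilon_j\le2Ce^{-u}.$$

We claim that each of these rounds preserves the bound $\varrho(\theta_j,\theta^*)\le\epsilon_j$, which is trivial for $j=0$. If it holds at $j$, all points searched lie in $\mathcal B_j$. By maximality of $\mathcal N_j$, one of them is within $a\epsilon_j+\omega\le2a\epsilon_j$ of $\theta^*$. Comparing $\theta_{j+1}$ with that point through (4) and Lemma 1(a) gives
$$\varrho(\theta_{j+1},\theta^*)^2\le C\{a^2+(aC_3)^{-1}\}\epsilon_j^2.$$
This is at most $\epsilon_{j+1}^2$ if we choose $a$ small and then $C_3$ large.

If the algorithm stops while the bound is in force, its error is at most $8\kappa\eta/a$. Otherwise it reaches a first index $j$ with $\epsilon_j<\bar\epsilon$. The remaining rounds move the iterate by at most $\sum_{i\ge j}2\epsilon_i=4\epsilon_j$, so the error is at most $5\bar\epsilon$. Finally, $\eta^2+\bar\epsilon^2\le C(\omega^2+u\varepsilon_*^2)$. ∎

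## Appendix B. Proof of Theorem 2

In this proof, $c$ and $C$ do not depend on $\gamma$, while $C_*$ and $C_2$ are chosen after $\gamma$. We write $O(b)$ for a vector or scalar of norm at most $Cb$.

We use two elementary facts. First,
$$\|\mathrm{Trunc}(x)-v\|\le4\|x-v\|_{(2s)}.\tag{5}$$
Indeed, let $F$ be the union of $\mathrm{supp}(v)$ and the $s$ selected coordinates. The truncation is a best $s$-sparse approximation of $x_F$, so it lies within $2\|x_F-v\|$ of $v$. Rescaling costs another factor of two. Second, separating the $2s$ largest entries of $z$ from the rest gives
$$|x^Tz|\le\big(\|x\|+\|x\|_1/\sqrt{2s}\big)\|z\|_{(2s)}.\tag{6}$$

### B.1 The selected coordinates

Suppose $N\ge C_*rs^2\log d$, which always holds in Case I. With probability at least $0.99$, both entrywise estimation errors are at most $\tau$. By Lemma 1(b), $(A,B,\beta P)$ is then feasible in Step 2 for one of the two signs. From here on we use only the constraints of that step, so it does not matter which sign is accepted.

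The matrix $V$ has at most $2\kappa\beta(r+1)\le Cr$ columns, and $Q\preceq\beta VV^T+I/(2\kappa)$. Since $\tilde B\succeq0$, we get $I/(2\kappa)\preceq G\preceq CI$ for every $|\mu|\le1$. In particular, $K$ and $L$ have bounded norm.

To bound $|S|$, note that
$$\mathrm{tr}(V^TKV)=\max_X\{2\,\mathrm{tr}(V^TX)-\mathrm{tr}(X^TGX)\},$$
where $X$ ranges over matrices whose nonzero rows lie in $S$. This quantity lies in $[0,Cr]$. At the maximizer $X=KV$, the residual $V-GX$ equals $LV$. Adding index $i$ therefore increases the maximum by at least $\|e_i^TLV\|^2/G_{ii}\ge c\gamma^2/s$. Hence
$$|S|\le Crs/\gamma^2.\tag{7}$$

The rows of $L$ indexed by $S$ vanish. Also $KGK=K$, which implies $LGL^T=LG$. For every $x$, it follows that
$$x=L^Tx+KGx,\qquad x_{S^c}=(L^Tx)_{S^c},\qquad c\|L^Tx\|^2\le x_{S^c}^TLGx.\tag{8}$$

Now suppose $|\mu-\lambda|\le C\gamma$, and let $x$ be $2s$-sparse. Then
$$(G-H)x=\beta VV^Tx+(\mu-\lambda)Bx+e,\qquad\|e\|_\infty\le4\tau\sqrt{2s}\,\|x\|.$$
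By (7), $\|e\|_{(|S|+2s)}\le C\tau s\sqrt r\,\|x\|/\gamma$, which is at most $\gamma\|x\|$ for large $C_*$. Every row of $LV$ has norm at most $\gamma/\sqrt s$, and $Ke$ depends only on $e_S$. Therefore
$$\|L(G-H)x\|_{(2s)}\le C\gamma\|x\|,\qquad K(G-H)x=Uz+O(\gamma\|x\|),\tag{9}$$
for some $z$ with $\|z\|\le C\|x\|$.

Take $x=v$, so that $Hx=0$. Equations (8) and (9) give $\|L^Tv\|^2\le C\gamma\|v_{S^c}\|\le C\gamma\|L^Tv\|$. Hence $\|L^Tv\|\le C\gamma$, and
$$\mathrm{dist}\{v,\mathrm{range}(U)\}\le C\gamma.\tag{10}$$

### B.2 The initial value

The matrices $U$ depend only on part $0$. By (2), (3) and a union bound, the following holds for all $\mu\in\mathcal G$ with probability at least $0.99$:
$$\|U^T(\hat M_\mu-H_\mu^2)U\|\le\gamma^2\ \text{ in Case I},\qquad\|\hat M_\mu-H_\mu^2\|_{\max}\le\gamma^2/s\ \text{ in Case II}.\tag{11}$$
In Case I we use a $1/4$-net of the unit sphere of $\mathrm{range}(U)$ and $t=C\{r+\log(1/\gamma)\}$. In Case II we use $t=C\log(d/\gamma)$.

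On the feasible set of Step 4, the objective is thus within $\gamma^2$ of $\mathrm{tr}(H_\mu^2X)$. At the grid point nearest to $\lambda$, some feasible $X$ has $\mathrm{tr}(H_\mu^2X)\le C\gamma^2$. This follows from (10) in Case I, and by taking $X=vv^T$ in Case II. By Lemma 1(a), the minimizer satisfies
$$|\tilde\mu-\lambda|\le C\gamma,\qquad v^TXv\ge1-C\gamma^2.$$
Since $\mathrm{tr}X=1$, the non-leading eigenvalues of $X$ sum to at most $C\gamma^2$. Hence $(x_1^Tv)^2\ge1-C\gamma^2$. After choosing the sign of $v$, (5) gives $\|w_0-v\|\le C_1\gamma=\epsilon_0$. Moreover, (9) applies at $\tilde\mu$.

### B.3 The refinement

Let $q=\max\{1,\mathrm{rank}(U)\}$ in Case I and $q=\max(1,|S|)$ in Case II. We first check that $\psi(q)\le C_\gamma\psi(r)$, where $C_\gamma$ depends on $\gamma$. In Case I this follows from concavity. In Case II we have $\psi(r)\ge s\log(1+\sqrt r)$, so it follows from (7) if $S$ was selected greedily. Otherwise $C_*s\sqrt{d\log d}\le N<C_*rs^2\log d$. This forces $r^3\ge d/\log d$, and so $\psi(d)\le C\psi(r)$.

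Fix round $j$. Write $\epsilon=\epsilon_j$, $N'=\alpha_jN$ and $t=t_0+J-j$, where $t_0$ is a large constant. Since $\epsilon\ge2^{J-j}C_2\varepsilon_*$ and $\alpha_j\ge2^{-(J-j)/2}/40$, a large $C_2$ gives
$$\sqrt{t\psi(d)/N'}+\sigma(N')\sqrt{t\psi(q)}\le\gamma\epsilon.\tag{12}$$
Also $J+1\le C\log N$, so $N'\ge cN/\log N$. In Case I, (2), (7) and (12) then give $N'\ge C(|S|+t)$. Each probabilistic bound below is conditional on the earlier subsamples and fails with probability at most $Ce^{-t}$. For large $t_0$, the total over all rounds is at most $0.01$.

Suppose $h=v-w$ has norm at most $\epsilon$. It is $2s$-sparse, so $h\in\mathcal K$. We will show that $\|w_{j+1}-v\|\le\epsilon/2$.

We have $w^THw=h^THh=O(\epsilon^2)$ and $\epsilon\le C\gamma$. Assumption 2 and (12) therefore give $|\mu-\lambda|\le C\gamma\epsilon$. Consequently
$$y=Hh+\xi+O(\gamma\epsilon),\qquad\xi=(H_\mu-\hat H_\mu^{(1)})w.$$
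By (9), (12) and Lemma 3 applied to $L\xi$,
$$\|L(Gh-y)\|_{(2s)}\le C\gamma\epsilon.\tag{13}$$
Put $M=H^2+ww^T$. Lemma 1(a) gives $cI\preceq M\preceq CI$ for small $\gamma$. Since $w^Th=-\|h\|^2/2$,
$$Mv=w+O(\epsilon^2),\qquad Mh=-H^2w+O(\epsilon^2).\tag{14}$$

**Case I.** By (13) and the optimality of $g$, we have $\|LG(g-h)\|_{(2s)}\le C\gamma\epsilon$. Then (6) and (8) give $\|L^T(g-h)\|\le C\sqrt\gamma\,\epsilon$. Using (8) and (9),
$$v-w'=L^T(h-g)+K(Gh-y)=Uz-K\xi+O(\sqrt\gamma\,\epsilon),\qquad\|z\|\le C\epsilon.\tag{15}$$
A net argument gives $\|K\xi\|\le C\sqrt{(|S|+t)/N'}\le C$. Hence $\|w'\|\le C$.

Let $\zeta=(H_\mu^2-R)w'$. By (14),
$$w-(R+ww^T)w'=M(v-w')+\zeta+O(\gamma\epsilon).$$
By (11) and $|\tilde\mu-\lambda|\le C\gamma$, we have $\|U^T(\hat M-M)U\|\le C\gamma$. Thus $\|T\|\le C$, and $(I-TM)U=T(\hat M-M)U$ has norm at most $C\gamma$. Substituting (15),
$$v-w''=-(I-TM)K\xi-T\zeta+O(\sqrt\gamma\,\epsilon).$$
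The matrices $(I-TM)K$ and $T$ have bounded norm and are fixed before the round begins. The rank of $T$ is at most $q$. Apply Lemma 3 to $\xi$ with rank $d$, and to $\zeta$ with rank $q$, using (3) for the latter. With (12), this yields $\|v-w''\|_{(2s)}\le C\sqrt\gamma\,\epsilon$.

**Case II.** By (11), $\|(\hat M-M)g'\|_{(2s)}\le C\gamma\epsilon$ for every $g'\in\mathcal K$. Let $\zeta=(H_\mu^2-R)w$. By (14), $Rw=-Mh-\zeta+O(\gamma\epsilon)$. Lemma 3, (3) and (12) give $\|\zeta_S\|_{(2s)}\le C\gamma\epsilon$. Together with (13), this shows that the objective at $h$ is at most $C\gamma\epsilon$. Hence $x=g-h$ satisfies
$$\|LGx\|_{(2s)}+\|(Mx)_S\|_{(2s)}\le C\gamma\epsilon.$$
By (6) and (8), $\|x_{S^c}\|\le C\sqrt\gamma\,\epsilon$. This bound is trivial if $S$ contains all coordinates. Therefore
$$c\|x\|^2\le x_S^TMx+x_{S^c}^TMx\le C\sqrt\gamma\,\epsilon^2,$$
that is, $\|v-w''\|\le C\gamma^{1/4}\epsilon$.

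In both cases, (5) gives $\|w_{j+1}-v\|\le\epsilon/2$ for small $\gamma$. By induction, the output is within $C_2\varepsilon_*$ of $v$.

The method solves $O(\log n)$ convex programs of polynomial size and takes at most $d$ greedy steps per grid point. Its running time is therefore polynomial. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 A family of covariance matrices

Put $b=32\Delta\le1/4$ and $p=\lfloor d/4\rfloor$. Let $\nu=1-b$ if $r=k-1$, and $\nu=1+b$ otherwise. Take $m$ with $1\le m-1\le\min(r,d/100)$. Let $\Pi$ be an $m\times m$ symmetric matrix whose kernel is spanned by an $s$-sparse unit vector $v$, and whose other eigenvalues lie in $[1,3/2]$.

Draw $Z\in\mathbb R^{p\times m}$ once, with independent $\mathcal N(0,1/p)$ entries. Each observation has two main blocks,
$$X_1\sim\mathcal N(0,I_m),\qquad X_2=bZ\Pi^{1/2}X_1+\sqrt\nu\,\xi,$$
where $\xi\sim\mathcal N(0,I_p)$ is independent of $X_1$. The remaining $d-m-p$ coordinates are independent Gaussians with variances $1\pm b$.

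With probability at least $1-2e^{-p/32}$, all singular values of $Z$ lie in $[1/2,3/2]$. We claim that the law then belongs to $\mathcal P$, for a fixed choice of the remaining variances.

The vector $(v,0)$ is an eigenvector with eigenvalue $1$. Each of the $m-1$ nonzero singular values $\varphi\in[1/2,2]$ of $Z\Pi^{1/2}$ contributes to $\Sigma-I$ a block
$$b\begin{pmatrix}0&\varphi\\\varphi&\mp1+b\varphi^2\end{pmatrix}.$$
This block has norm at most $4b$ and determinant $-b^2\varphi^2\le-b^2/4$. Its eigenvalues thus have opposite signs, with moduli in $[b/16,4b]=[2\Delta,128\Delta]$. The other directions in $X_2$ have variance $\nu$.

The two main blocks therefore place $m-1\le r$ eigenvalues on one side of $1$, and $p\le d-1-r$ on the other. The remaining variances can be chosen so that exactly $k-1$ eigenvalues exceed $1$. This proves the claim.

Let $\mathbf X_1,\mathbf X_2$ be the data matrices of the two blocks. Average over $Z$ and condition on $\mathbf X_1$. The $p$ columns of $\mathbf X_2$ are then independent, with law
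$$\mathcal N\big(0,\ \nu I_n+(b^2/p)\,\mathbf X_1\Pi\mathbf X_1^T\big).\tag{16}$$

### C.2 Proof of Theorem 3

For $\Gamma,\Gamma'\succeq\frac34I$, the symmetrized Kullback–Leibler divergence between $\mathcal N(0,\Gamma)$ and $\mathcal N(0,\Gamma')$ is
$$\tfrac12\mathrm{tr}\{\Gamma^{-1}(\Gamma-\Gamma')\Gamma'^{-1}(\Gamma-\Gamma')\}\le\|\Gamma-\Gamma'\|_F^2.\tag{17}$$

Suppose $r\ge1$. Take $q=\min(r,\lfloor d/100\rfloor)$, $m=q+1$ and $\Pi=I-vv^T$. Let $\bar P_v$ be the law of the sample, averaged over $Z$. A symmetric matrix $D$ of trace zero satisfies $\mathbb E\|\mathbf X_1D\mathbf X_1^T\|_F^2=n(n+1)\|D\|_F^2$. By (16) and (17),
$$\mathrm{KL}(\bar P_v,\bar P_{v'})\le\frac{b^4n(n+1)}p\|vv^T-v'v'^T\|_F^2\le\frac{CN^2}d\|v-v'\|^2.$$

There is a set $\mathcal X$ of $(s-1)$-sparse unit vectors in $\mathbb R^q$ with squared mutual distances at least $1/2$ and $\log|\mathcal X|\ge c\psi(q)$. For $q<8$, take $\{\pm e_1\}$. For $q\ge8$, put $s'=\min(s-1,\lfloor q/8\rfloor)$ and use the sparse Varshamov–Gilbert lemma (Rigollet and Hütter, 2023, Lemma 4.14). It gives at least $\{1+q/(2s')\}^{s'/8}$ binary vectors of weight $s'$ at mutual Hamming distance at least $s'/2$, which we normalize.

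For $x\in\mathcal X$ and $\epsilon\le1/2$, put $v_x=(\sqrt{1-\epsilon^2},\epsilon x)$. For distinct $x,x'$,
$$\epsilon^2/2\le\ell(v_x,v_{x'})=\|v_x-v_{x'}\|^2\le4\epsilon^2.$$
Choose $\epsilon^2=c\min\{1,d\psi(q)/N^2\}$, so that all divergences are at most $0.1\log|\mathcal X|$. Use Fano's inequality if $|\mathcal X|\ge3$, and Pinsker's inequality if $|\mathcal X|=2$. For some $x$, we get $\bar P_{v_x}\{\ell(\hat v,v_x)\ge\epsilon^2/8\}\ge1/4$.

The law falls outside $\mathcal P$ with probability at most $1/20$ over $Z$. Hence some member of $\mathcal P$ has error probability at least $1/5$. Since $\psi(q)\ge c\psi(r)$, this gives the second term of (1).

The first term follows from the standard argument, for any $r\ge0$. Take $q=p$ and a block of size $q+1$ with covariance $\nu I+(1-\nu)v_xv_x^T$. Complete it with independent coordinates as before. By (17), the divergences are at most $CN\epsilon^2$. The same reasoning applies with $\epsilon^2=c\min\{1,\psi(d)/N\}$. The larger of the two bounds proves the theorem. ∎

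### C.3 Proof of Theorem 4

Consider a graph on $m$ vertices with a planted clique $F$ of size $s'=\lceil m^{(1-\delta)/2}\rceil\le s$. We turn it into a sample from the family of Section C.1. Step 1 follows Ma and Wu (2015). Comparisons with Wishart matrices, as in Step 2, were used in reductions by Brennan and Bresler (2019, 2020). Below, "close" means within $o(1)$ in total variation, conditionally on $F$.

*Step 1: a Gaussian matrix.* Let $a=1/\log m$, and let $\phi$ be the standard normal density. Build a symmetric matrix $Y$ with independent entries as follows. For an edge, draw from $\phi(x-a)$. For a non-edge, draw from the density proportional to $\{2\phi(x)-\phi(x-a)\}_+$. On the diagonal, draw from $\mathcal N(0,2)$.

The discarded negative part is supported on $x>(\log2)/a$, so its mass is at most $e^{-c\log^2m}$. Hence $Y$ is close to $D+W$, where $D=a\{1_F1_F^T-\mathrm{diag}(1_F)\}$ and $W$ is a Gaussian orthogonal ensemble matrix with off-diagonal variance one.

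Put $\rho=a(s'-1)$ and $\Pi=I-D/\rho$. The kernel of $\Pi$ is spanned by $v=1_F/\sqrt{s'}$. Its other eigenvalues lie in $[1,3/2]$ for large $m$.

*Step 2: Gaussian vectors.* Put $\alpha=\rho/\sqrt p=o(1)$ and $\Omega=I-D/\sqrt p=(1-\alpha)I+\alpha\Pi$. The matrix $Y'=pI-\sqrt p\,Y$ is close to $p\Omega+\sqrt p\,W$.

In an eigenbasis of $\Omega$, passing from $W$ to $\Omega^{1/2}W\Omega^{1/2}$ multiplies the variance of entry $(i,j)$ by the product of the $i$th and $j$th eigenvalues. The divergence between these two laws is therefore at most $Cm\|D\|_F^2/p=o(1)$.

When $m^3=o(p)$, the matrix $pI+\sqrt p\,W$ is close to a Wishart matrix with $p$ degrees of freedom and identity covariance (Jiang and Li, 2015; Bubeck et al., 2016). Thus $Y'$ is close to a Wishart matrix with covariance $\Omega$. Let $O$ be a uniformly random $p\times m$ matrix with orthonormal columns. The rows $y_1,\dots,y_p$ of $O(Y')^{1/2}$ are jointly close to independent $\mathcal N(0,\Omega)$ vectors.

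*Step 3: the sample.* Draw a standard Gaussian $\mathbf X_1\in\mathbb R^{n\times m}$. Let column $l$ of $\mathbf X_2$ be
$$\frac b{\sqrt{p\alpha}}\mathbf X_1y_l+\zeta_l,\qquad\zeta_l\sim\mathcal N\Big(0,\ \nu I_n-\frac{b^2(1-\alpha)}{p\alpha}\mathbf X_1\mathbf X_1^T\Big),$$
with the $\zeta_l$ independent given $\mathbf X_1$. With probability tending to one,
$$b^2\|\mathbf X_1\|^2\le C(N+m)=o(\rho\sqrt p)=o(p\alpha),$$
so this covariance is positive definite. If the $y_l$ are exactly Gaussian, the columns have law (16). After appending the remaining coordinates, we have a sample close to a mixture of samples from $\mathcal P$, all with target $(v,0)$.

*Step 4: the test.* Apply the estimator. Among the first $m$ coordinates, take the $s'$ on which $|\hat v|$ is largest. Declare a clique if these vertices span edge density above $3/4$. If an earlier step is undefined, declare no clique.

Each missed vertex of $F$ can be paired with a wrongly included vertex, and each such pair contributes at least $1/(2s')$ to the loss. So $\ell(\hat v,v)\le1/20$ implies that at least $0.9s'$ selected vertices lie in $F$. The edge density is then at least $0.81-o(1)$.

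Under $G(m,1/2)$, some set of $s'$ vertices has density above $3/4$ with probability at most $m^{s'}e^{-cs'^2}=o(1)$. The test runs in time polynomial in $m$, and its error probabilities sum to at most $0.1+o(1)$. This contradicts the conjecture. ∎

### C.4 Proof of Corollary 1

We use a device of Gao, Ma and Zhou (2017). Let $X$ follow a law in the PCA class with dimension $d/2$, sparsity $s/2$ and gap parameter $\Delta'=3\Delta$, taken from the constructions above. Let $X'\sim\mathcal N(0,\nu'I)$ be independent of $X$, with $\nu'=1-130\Delta'$. Form the two views $(X\pm X')/\sqrt2$.

An eigenpair $(l,x)$ of the covariance of $X$ gives the generalized eigenvalues $\pm f(l)$, where $f(l)=(l-\nu')/(l+\nu')$, with eigenvectors $(x,\pm x)$. On the relevant interval, $f>0$ and $f'\in[1/3,1]$ for small $\Delta$. Assumption 1 therefore holds with $\lambda_\circ=f(1)$. The index $k$ and the value $r=k-1$ are unchanged, and the target becomes $(v,v)/\sqrt2$. An estimator of this vector yields an estimator of $v$ with comparable loss. ∎

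## Appendix D. Proof of Technical Lemmas

### D.1 Proof of Lemma 1

(a) Write a unit vector as $w=\sum_jc_jv_j$. Then
$$\|H_\mu w\|^2\ge\kappa^{-1}w^TH_\mu B^{-1}H_\mu w=\kappa^{-1}\sum_jc_j^2(\mu-\lambda_j)^2.$$
For $j\ne k$, we have $|\mu-\lambda_j|\ge1\ge|\mu-\lambda|/2$. The sum is therefore at least $\sum_{j\ne k}c_j^2\ge\kappa^{-1}\{1-(v^Tw)^2\}$, and also at least $(\mu-\lambda)^2/(4\kappa)$. This proves the matrix inequality. The lower bound in $\varrho$ follows from $1-(v^Tw)^2\ge\ell(w,v)/2$. The upper bound follows from $H_\mu w=H_\mu(w\mp v)\pm(\mu-\lambda)Bv$ and $\|H_\mu\|\le2\kappa^2$.

(b) After a change of sign we may assume $r=k-1$. Put $b_j=Bv_j$. Then $B=\sum_jb_jb_j^T$ and $H_\mu=\sum_j(\mu-\lambda_j)b_jb_j^T$. The coefficients are at least $1$ for $j>k$, and at least $-\kappa-1$ otherwise. Let $P$ project onto the span of $b_1,\dots,b_k$. Then
$$H_\mu\succeq B-(\kappa+2)\sum_{j\le k}b_jb_j^T\succeq\kappa^{-1}I-\beta P.\qquad∎$$

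### D.2 Proof of Lemma 2

Let $E$ and $E'$ be error matrices from the two different subsamples. Bound $\|E'y\|$ by the second part of Assumption 2. Then apply the first part conditionally on $E'$. With probability at least $1-Ce^{-t}$,
$$|\langle Ex,E'y\rangle|\le C\sqrt{t(d+t)}/N'\le C\sigma(N')\sqrt t.\tag{18}$$
The terms of (3) that are linear in the errors are at most $C\sqrt{t/N'}$. This proves (3).

For (4), choose the sign of $w$ so that $\|w-v\|^2=\ell(w,v)$. This does not affect $\hat F$. Put $\xi_i(\theta)=(\hat H^{(i)}_\mu-H_\mu)w$. The quantity to be bounded equals
$$\langle H_\mu w,\xi_1(\theta)+\xi_2(\theta)\rangle+\langle\xi_1(\theta)-\xi_1(\theta^*),\xi_2(\theta)\rangle+\langle\xi_1(\theta^*),\xi_2(\theta)-\xi_2(\theta^*)\rangle.$$
By Lemma 1(a), the first term is at most $C\varrho(\theta,\theta^*)\sqrt{t/N'}$. For the other two, use (18) and
$$\xi_i(\theta)-\xi_i(\theta^*)=(\hat H^{(i)}_\mu-H_\mu)(w-v)+(\mu-\lambda)(\hat B^{(i)}-B)v.\qquad∎$$

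### D.3 Proof of Lemma 3

If $q\le s$, a net of the row space of $T$ gives $\|T\zeta\|\le Cb\sqrt{q+t}$ with the stated probability. This suffices, since $\psi(q)\ge q\log2$.

Let $q>s$. The squared row norms $l_i$ of $T$ satisfy $l_i\le1$ and $\sum_il_i\le q$. Write $(T\zeta)_i^2=b^2l_iz_i$, so that $\mathbb P(z_i>z)\le Ce^{-z}$ for $z\le N'$. All $z_i$ are at most $N'$, except with probability $Cde^{-N'}\le Ce^{-t}$. On that event, with $z_0=t+\log(q/s)$,
$$b^{-2}\|T\zeta\|_{(2s)}^2\le2sz_0+\sum_il_i\{\min(z_i,N')-z_0\}_+.$$
The last sum has expectation at most $Cqe^{-z_0}=Cse^{-t}$. By Markov's inequality, it is at most $s$ with probability at least $1-Ce^{-t}$. Finally, $2sz_0+s\le Ct\psi(q)$. ∎

### D.4 Proof of Lemma 4

(a) Let $(w_i,\mu_i)$, $i=1,\dots,m$, be the separated pairs. Choose signs so that $\|w_i-w_1\|\le D$. For $h=w_i-w_j$,
$$H_{\mu_i}h=H_{\mu_i}w_i-H_{\mu_j}w_j+(\mu_j-\mu_i)Bw_j.$$
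Since $h$ is $2s$-sparse, $|h^TH_{\mu_i}h|\le(4\eta+\kappa|\mu_i-\mu_j|)\|h\|$. Lemma 1(b) and $\|Ph\|^2\le\|Ph\|\|h\|$ now give
$$\|h\|\le\kappa\beta\|Ph\|+\kappa^2|\mu_i-\mu_j|+4\kappa\eta.$$
As $\delta\ge8\kappa\eta$, the points $x_i=(Pw_i,\mu_i)$ are $c\delta$-separated in Euclidean norm.

Let $(g,g_0)$ be a standard Gaussian vector in $\mathbb R^{d+1}$. Sudakov's minoration and the sparsity of $w_i-w_1$ give
$$c\delta\sqrt{\log m}\le\mathbb E\max_i\langle(g,g_0),x_i-x_1\rangle\le D\,\{\mathbb E\|Pg\|_{(2s)}+1\}.$$
Lemma 3 applies to $g$ with arbitrarily large $N'$. Integrating its tail bound gives $\mathbb E\|Pg\|_{(2s)}\le C\sqrt{\psi(r+1)}\le C\sqrt{\psi(r)}$. This proves (a).

(b) After a change of sign we may assume $k=1$. Write $w=\sum_jc_jv_j$, and put
$$y=H_\mu w,\qquad x=c_1(\mu-\lambda)v_1+\sum_{j>1}c_jv_j.$$
Since $1\le\mu-\lambda_j\le\kappa+1$ for $j>1$, we have $\|x\|\le C\|y\|$ and
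$$x^Ty=c_1^2(\mu-\lambda)^2+\sum_{j>1}c_j^2(\mu-\lambda_j)\ge c\|y\|^2.$$
The vector $x$ differs from $w$ by a bounded multiple of $v$. Its norm outside $\mathrm{supp}(w)\cup\mathrm{supp}(\bar v)$ is therefore at most $C\omega$. Hence
$$x^Ty\le2\eta\|x\|+C\omega\|y\|\le C\eta\|y\|.$$
It follows that $\|y\|\le C\eta$, and Lemma 1(a) completes the proof. ∎
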